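# Mean-Field Langevin Dynamics for Two-Layer ReLU Networks Without Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of mean-field Langevin dynamics is built on a confining regularizer. For two-layer ReLU networks on regular data, any positive weight decay is enough. At zero weight decay, however, the free energy is unbounded below and no Gibbs distribution exists. We determine the long-time behavior in this case. For square loss, every positive temperature, and every data distribution with finite second moments, the excess risk tends to zero and the neuron distribution approaches the heat kernel in relative entropy. On a finite training set, the behavior of the predictor is decided by the sign of one eigenvalue that depends only on the inputs. For one sign, the predictor forgets its initialization and converges to the interpolant of an explicit indefinite kernel, which is neither the neural tangent kernel nor the Gaussian-process kernel. The other sign includes inputs of equal norm. There, for centered Gaussian initialization and almost all labels, predictions off the training set diverge like a power of time, with a data-dependent exponent in $(0,1/2)$. The proofs rest on an exact monotonicity formula and a reflection of the output weight.

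## 1 Introduction

Noisy gradient descent on a wide two-layer network is described by mean-field Langevin dynamics (MFLD), a nonlinear diffusion for the distribution of the neurons (Mei et al., 2018; Hu et al., 2021). With weight decay, this diffusion decreases a strictly convex free energy. It converges exponentially when the associated Gibbs distributions satisfy a uniform log-Sobolev inequality (Nitanda et al., 2022; Chizat, 2022). ReLU features are two-homogeneous and can overcome a weak quadratic penalty, so they fall outside this theory. Anonymous (2026) recently proved that exponential convergence nevertheless holds for every weight decay $\lambda>0$, under a regularity condition on the inputs.

The endpoint $\lambda=0$ is plain gradient descent with noise. The weights diffuse to infinity, and no variational problem selects a limit. Existing results suggest conflicting outcomes. Large weights usually lead to the neural tangent kernel (NTK) regime (Jacot et al., 2018; Chizat et al., 2019). Langevin training of lazy networks with weight decay leads instead to the Gaussian-process (NNGP) kernel (Avidan et al., 2023). For finite ReLU networks with biases, the Gibbs distribution concentrates on networks with zero output as $\lambda\downarrow0$ (Portilheiro et al., 2026). This leads to the following question:

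*Without weight decay, does MFLD for ReLU networks fit the data, and which function does it learn?*

We prove that the excess risk always tends to zero, while the neuron distribution becomes indistinguishable from that of a Brownian motion (Theorem 1). Neither bounded inputs nor activation regularity is needed. On finite training sets, we compute the predictor up to a vanishing error (Theorem 2). It is the sum of a new kernel interpolant and, for an explicit class of inputs, a growing term that vanishes on the training set. For centered Gaussian initialization, this term is present for almost all labels (Theorem 3). On normalized inputs, the network therefore typically fits the training set while its other predictions blow up.

The main tool is a Lyapunov functional: the risk plus the entropy relative to the heat kernel. Its monotonicity comes from an exact cancellation between two-homogeneity and linearity in the output weight. Reflecting the output weight then removes the drift from the dissipation, which replaces the log-Sobolev inequality for Gibbs distributions. Related work is discussed further in Appendix A.

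## 2 Mean-field preliminaries and the obstruction at zero weight decay

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\langle z\rangle=1+|z|$, and $M_k(\mu)=\int|\theta|^k\,d\mu$. The standard Gaussian law is $\gamma$. We identify measures with their Lebesgue densities when convenient. Constants $C$ may change between occurrences and do not depend on time.

### 2.1 The mean-field network model

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ satisfy $\mathbb E[|X|^2+Y^2]<\infty$. Let $P$ be the law of $X$ and $m(x)=\mathbb E[Y\mid X=x]$. The inner product and norm of $\mathcal H=L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Put $\bar x=(x,1)$ and $\bar R^2=\mathbb E|\bar X|^2$.

A neuron is $\theta=(a,v)\in\mathbb R\times\mathbb R^{d+1}=\mathbb R^p$, where $p=d+2$. The feature, the network, and the excess risk are

$$\Phi_x(\theta)=a(v^\top\bar x)_+,\qquad f_\mu(x)=\int\Phi_x\,d\mu,\qquad \mathcal R(\mu)=\tfrac12\|f_\mu-m\|^2. \tag{2.1}$$

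For $q\in\mathcal H$, define

$$H_q(v)=\mathbb E[q(X)(v^\top\bar X)_+],\qquad \Psi_q(\theta)=aH_q(v). \tag{2.2}$$

We take the derivative of ReLU at zero to be zero. Then

$$v\cdot\nabla H_q=H_q,\qquad |\nabla H_q|\le\bar R\|q\|,\qquad |\nabla\Psi_q(\theta)|\le\bar R\|q\|\,|\theta|. \tag{2.3}$$

### 2.2 The dynamics

At temperature $\tau>0$, MFLD without weight decay is

$$d\theta_t=-\nabla\Psi_{q_t}(\theta_t)\,dt+\sqrt{2\tau}\,dW_t,\qquad \mu_t=\mathrm{Law}(\theta_t),\qquad q_t=f_{\mu_t}-m. \tag{2.4}$$

Weight decay would add the drift $-\lambda\theta_t$. The corresponding free energy is

$$\mathcal F_{\tau,\lambda}(\mu)=\mathcal R(\mu)+\tau\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,(\tau/\lambda)I_p)\big). \tag{2.5}$$

### 2.3 Why the standard route does not apply

The usual proof compares $\mu_t$ with the Gibbs weight $\exp(-(\Psi_{q_t}+\lambda|\theta|^2/2)/\tau)$. Anonymous (2026) shows that the dynamics spend only a finite time in states where this potential is not coercive. At $\lambda=0$, every state is of this kind. Indeed, $\Psi_q$ is odd in $a$, so $e^{-\Psi_q/\tau}$ is never integrable. Moreover, the functional $\mathcal R(\mu)+\tau\int\mu\log\mu$ tends to $-\infty$ along wide centered Gaussians, whose output is zero. Its decrease therefore does not force the risk to vanish.

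## 3 Standing assumptions and main results

### 3.1 Initialization and trajectories

**Assumption 1** (Initialization). *$M_4(\mu_0)<\infty$ and $\mathrm{KL}(\mu_0\|\gamma)<\infty$.*

**Proposition 1** (Global existence and uniqueness). *Under Assumption 1, (2.4) has a global weak solution with locally bounded fourth moments. It is unique in law in this class.*

The proof is in Appendix B. Fix any $\sigma_0>0$ and set

$$\sigma_t^2=\sigma_0^2+2\tau t,\qquad \gamma_t=\mathcal N(0,\sigma_t^2I_p),\qquad \mathcal G(t)=\mathcal R(\mu_t)+\tau\,\mathrm{KL}(\mu_t\|\gamma_t). \tag{3.1}$$

Thus $\mathcal G$ is the free energy (2.5) at a weight decay $\tau/\sigma_t^2$ that the dynamics do not contain.

### 3.2 Training sets and kernels

The precise asymptotics use the following additional assumption.

**Assumption 2** (Finite training set). *$P$ is uniform on distinct points $x_1,\dots,x_n$, and $\bar x_1,\dots,\bar x_n$ span $\mathbb R^{d+1}$.*

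In this case $m\in\mathcal H\cong\mathbb R^n$ is the label vector. For a kernel $K$ and $\alpha\in\mathcal H$, the function $K\alpha(x)=\mathbb E[K(x,X)\alpha(X)]$ is defined on all of $\mathbb R^d$. Restricting it to the training set makes $K$ a matrix acting on $\mathcal H$.

Let $\Phi_x^{(k)}$ be the component of $\Phi_x$ of Hermite degree $k$ in $L^2(\gamma)$, and put $K^{(k)}(x,x')=\int\Phi_x^{(k)}\Phi_{x'}^{(k)}\,d\gamma$. Write $c$ for the cosine of the angle between $\bar x$ and $\bar x'$. The Hermite expansion of ReLU (Cho & Saul, 2009; Daniely et al., 2016) gives

$$K^{(2)}=\frac{\bar x^\top\bar x'}4,\qquad K^{(2j+1)}=\frac{|\bar x||\bar x'|}{2\pi}\binom{2j}{j}\frac{c^{2j}}{4^j(2j-1)^2}\quad(j\ge0). \tag{3.2}$$

All other components vanish, and $K^{(k)}=O(k^{-5/2})$. Define

$$K_\omega=\sum_{k\ge1}\frac{k}{k-\omega}K^{(k)}. \tag{3.3}$$

The NNGP kernel is $K_0$, and the NTK is $\sum_k kK^{(k)}$. The kernel selected by (2.4) is the regular part of $K_\omega$ at $\omega=2$:

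$$K_\star=\sum_{k\ne2}\frac{k}{k-2}K^{(k)}=\frac{|\bar x||\bar x'|}{2\pi}\left(2c\int_0^c\frac{\arcsin u}{u}\,du-c\arcsin c-\sqrt{1-c^2}\right). \tag{3.4}$$

It is indefinite, because the rank-one term $K^{(1)}$ has coefficient $-1$. Let

$$\mathcal H_0=\{\alpha\in\mathcal H:\mathbb E[\alpha(X)\bar X]=0\},\qquad \chi=\min_{\alpha\in\mathcal H_0,\ \|\alpha\|=1}\langle\alpha,K_\star\alpha\rangle, \tag{3.5}$$

with $\chi=+\infty$ if $\mathcal H_0=\{0\}$.

**Proposition 2** (The interpolant and the growing mode). *Suppose Assumption 2 holds.*

1. *If $\chi\ne0$, there are a unique $\beta\in\mathcal H_0$ and a unique affine function $\ell$ such that $f_\star:=K_\star\beta+\ell$ equals $m$ on the training set.*
2. *If $\chi>0$, the matrix $K_\omega$ is singular for exactly one $\omega_\star\in(1,2)$. Its null space is spanned by a unit vector $\alpha_\star$. The function $\varphi:=K_{\omega_\star}\alpha_\star$ vanishes on the training set, but not identically. If $d\ge2$, it is nonzero almost everywhere.*
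3. *If all inputs have the same norm, then $\chi>0$. If $d\ge2$ and the inputs are $0,\pm Le_1,\dots,\pm Le_d$ with $L$ large, then $\chi<0$.*

The proof is in Appendix C.

### 3.3 Main results

**Theorem 1** (Monotonicity and global convergence). *Under Assumption 1, $\mathcal G$ is locally absolutely continuous, and for almost every $t$,*

$$\mathcal G'(t)=-\int\left(H_{q_t}^2+\Big|\tau\partial_a\log\frac{\mu_t}{\gamma_t}\Big|^2+\Big|a\nabla H_{q_t}+\tau\nabla_v\log\frac{\mu_t}{\gamma_t}\Big|^2\right)d\mu_t. \tag{3.6}$$

*Moreover, $\mathcal G(t)\to0$. If Assumption 2 also holds, then $\mathcal G(t)=O(1/t)$.*

**Theorem 2** (Asymptotics of the predictor). *Suppose Assumptions 1 and 2 hold and $\chi\ne0$. There is $\delta>0$, depending only on the inputs, with the following properties.*

1. *If $\chi<0$, then for every $x\in\mathbb R^d$,*
$$f_{\mu_t}(x)=f_\star(x)+O(t^{-\delta}),\qquad q_t=-\frac{\beta+O(t^{-\delta})}{4\tau t^2}. \tag{3.7}$$
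2. *If $\chi>0$, there is $A\in\mathbb R$ such that, for every $x\in\mathbb R^d$,*
$$f_{\mu_t}(x)=A\,t^{1-\omega_\star/2}\varphi(x)+f_\star(x)+O(t^{-\delta}),\qquad q_t=-\frac{A\,t^{1-\omega_\star/2}\alpha_\star+\beta+O(t^{-\delta})}{4\tau t^2}. \tag{3.8}$$

**Theorem 3** (Divergence for almost all labels). *Suppose Assumption 2 holds and $\chi>0$. Fix any $\tau,\sigma_0>0$, and let $\mu_0=\mathcal N(0,\sigma_0^2I_p)$. Then $A$ is a real-analytic function of $m\in\mathbb R^n$ and is not identically zero. In particular, $A\neq0$ outside a closed Lebesgue-null set of labels.*

Neither $f_\star$ nor $\omega_\star$ depends on the initialization or the temperature. When $\chi<0$, any fixed amount of noise therefore erases the effect of early feature learning on the predictor. The training loss is then of exact order $t^{-4}$ unless the labels are affine. When $A\ne0$, the training loss is of order $t^{-2-\omega_\star}$, and for $d\geq2$ the predictor diverges at almost every input.

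The source of the divergence is the degree-one component $\Phi_x^{(1)}=a|\bar x|/\sqrt{2\pi}$. Under pure diffusion, a nonzero mean output weight produces an output of order $\sqrt t\,|\bar x|$. Gradient descent cancels this output on the training set, partly by reducing the mean and partly by using higher degrees. The sign of $\chi$ decides whether the mean is reduced fast enough.

**Remark 1** (The limits $t\to\infty$ and $\lambda\downarrow0$ do not commute). Under Assumption 2, put $\sigma^2=\tau/\lambda$. For small $r\in\mathcal H$, the probability measure $\nu_r\propto e^{-\Psi_r}\gamma$ satisfies $f_{\nu_r}=-K_0r+O(\|r\|^2)$. The matrix $K_0$ is invertible by Section 4.3. For small $\lambda$, the implicit function theorem thus solves $f_{\nu_r}=\sigma^{-2}m+\tau\sigma^{-4}r$ with $r=-\sigma^{-2}K_0^{-1}m+O(\sigma^{-4})$. The dilation of $\nu_r$ by $\sigma$ is its own Gibbs distribution, so it minimizes (2.5) by convexity. Its predictor tends to the NNGP interpolant, in contrast with Theorems 2 and 3.

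## 4 Proof of the main results

Sections 4.1–4.3 prove Theorem 1. Section 4.4 derives Theorem 2 from three lemmas proved in Appendices C and D. Theorem 3 is proved in Appendix E.

### 4.1 Self-similar variables and monotonicity

Set

$$s=\log(\sigma_t/\sigma_0),\qquad \sigma=\sigma_0e^s,\qquad Z_s=\theta_t/\sigma,\qquad \rho_s=\mathrm{Law}(Z_s),\qquad r_s=\sigma^2q_t/\tau.$$

We again write $z=(a,v)$ for the coordinates. Homogeneity gives $f_{\mu_t}=\sigma^2f_{\rho_s}$ and, with a new Brownian motion,

$$dZ_s=-\big(Z_s+\nabla\Psi_{r_s}(Z_s)\big)ds+\sqrt2\,dW_s. \tag{4.1}$$

Let $r\in\mathcal H$, and let $\rho$ have finite second moment and finite Fisher information. Write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, and define

$$S=\nabla\log(\rho/\gamma),\qquad \xi=S+\nabla\Psi_r,\qquad D(\rho,r)=\|H_r\|_\rho^2+\|S_a\|_\rho^2+\|\xi_v\|_\rho^2. \tag{4.2}$$

The subscripts denote the $a$ and $v$ components. Since $H_r$ does not depend on $a$, integration by parts gives

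$$\int S_aH_r\,d\rho=\int aH_r\,d\rho=\langle r,f_\rho\rangle. \tag{4.3}$$

**Lemma 1** (Monotonicity formula). *The function $G(s)=\mathcal G(t)/\tau$ satisfies $G'(s)=-D(\rho_s,r_s)$ for almost every $s$.*

*Proof.* The chain rules in Appendix B give

$$\frac d{ds}\mathrm{KL}(\rho_s\|\gamma)=-\int S\cdot\xi\,d\rho_s,\qquad \frac d{ds}\frac{\mathcal R(\mu_t)}\tau=2\langle r_s,f_{\rho_s}\rangle-\int\nabla\Psi_{r_s}\cdot\xi\,d\rho_s.$$

The term $2\langle r_s,f_{\rho_s}\rangle$ comes from differentiating $\sigma^2$. Thus $G'=2\langle r,f_\rho\rangle-\|\xi\|_\rho^2$. Since $\xi_a=S_a+H_r$, (4.3) gives

$$\|\xi_a\|_\rho^2=\|S_a\|_\rho^2+\|H_r\|_\rho^2+2\langle r,f_\rho\rangle.$$

The two unsigned terms cancel. □

In the original variables, this is (3.6).

### 4.2 Small dissipation implies small free energy

We show in three steps that $D=D(\rho,r)$ controls the total variation distance to $\gamma$, the relative entropy, and the risk. The difficulty is that $\xi_v$ contains $a\nabla H_r$, which may be large.

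**Step 1. Reflection of the output weight.** Let $h=\sqrt{\rho/\gamma}$. For any function $g$, write $\check g(a,v)=g(-a,v)$.

**Lemma 2** (Reflection estimate). *We have*

$$\|h-\check h\|_{L^2(\gamma)}\le\sqrt D,\qquad \|\nabla(h\check h)\|_{L^1(\gamma)}\le\sqrt D,\qquad \|\rho-\gamma\|_{L^1}\le4\sqrt D. \tag{4.4}$$

*Proof.* We have $h\in H^1(\gamma)$ and $\nabla h=hS/2$. The function $h-\check h$ is odd in $a$. The Gaussian Poincaré inequality in that variable bounds its norm by $2\|\partial_ah\|_{L^2(\gamma)}=\|S_a\|_\rho$.

Because $a\nabla H_r$ is odd in $a$, we have $S_v+\check S_v=\xi_v+\check\xi_v$. Hence

$$\nabla(h\check h)=\tfrac12h\check h\,\big(S_a-\check S_a,\ \xi_v+\check\xi_v\big).$$

Put $V=(S_a,\xi_v)$. Symmetry and Cauchy–Schwarz give

$$\int|\nabla(h\check h)|\,d\gamma\le\int h\check h\,|V|\,d\gamma\le\|V\|_\rho\le\sqrt D.$$

The first bound implies $\|h^2-h\check h\|_{L^1(\gamma)}\le\sqrt D$, and so $|1-\int h\check h\,d\gamma|\le\sqrt D$. The Gaussian inequality $\|g-\int g\,d\gamma\|_{L^1(\gamma)}\le\sqrt{\pi/2}\,\|\nabla g\|_{L^1(\gamma)}$ (Pisier, 1986), applied to $g=h\check h$, gives the last bound. □

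**Step 2. From total variation to entropy.** The size of $r$ enters only through a logarithm.

**Lemma 3** (Entropy estimate). *If $D(\rho_j,r_j)\log(2+\|r_j\|)\to0$, then $\mathrm{KL}(\rho_j\|\gamma)\to0$.*

*Proof.* We omit the index. Integration by parts, (2.3), and (4.3) give

$$M_2(\rho)-p=\int z\cdot S\,d\rho=\int z\cdot V\,d\rho-\int S_aH_r\,d\rho.$$

Thus $|M_2(\rho)-p|\le\sqrt{M_2(\rho)D}+D/2$, and $M_2(\rho)\to p$. It remains to show that $\limsup\int\rho\log\rho\le\int\gamma\log\gamma$.

Let $p'=p/(p-1)$. The Sobolev inequality $\|g\|_{L^{p'}}\le C\|\nabla g\|_{L^1}$, together with (4.4) and (2.3), yields

$$\|h\check h\gamma\|_{L^{p'}}\le C,\qquad \|\rho\|_{L^{p'}}\le C(1+\|r\|).$$

On $\Omega=\{h>2\check h\}$ we have $h\le2(h-\check h)$, so $\rho(\Omega)\le4D$. By Jensen's inequality,

$$\int_\Omega\rho\log_+\rho\le(p-1)\,\rho(\Omega)\log\Big(1+\frac{\|\rho\|_{L^{p'}}^{p'}}{\rho(\Omega)}\Big)\longrightarrow0.$$

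Outside $\Omega$ we have $\rho\le2h\check h\gamma$. Also $\rho(\{\rho>1\})\le2\|\rho-\gamma\|_{L^1}$, because $\gamma\le1/2$. Using $\log_+\rho\le C\rho^{(p'-1)/2}$ and Cauchy–Schwarz,

$$\int_{\Omega^c}\rho\log_+\rho\le C\,\rho(\{\rho>1\})^{1/2}\,\|h\check h\gamma\|_{L^{p'}}^{p'/2}\longrightarrow0.$$

Since $\rho\to\gamma$ in $L^1$, Fatou's lemma applied to the negative part of $\rho\log\rho$ completes the proof. □

**Step 3. The risk.** For bounded, compactly supported $\phi$ on $\mathbb R^{d+1}$, put $m_\phi(x)=\int\phi(v)(v^\top\bar x)_+\,d\gamma$. These functions are dense in $\mathcal H$. Indeed, a function $q$ orthogonal to all of them has $H_q\equiv0$. Two distributional derivatives in the bias then show that every one-dimensional projection of the signed measure $qP$ vanishes. Taking Fourier transforms, we obtain

$$H_q\equiv0\quad\Longrightarrow\quad q=0. \tag{4.5}$$

**Lemma 4** (Risk estimate). *If $|\phi(v)|\max\{1,|v|\}\le B$, then along the trajectory*

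$$\|q_t\|^2\le2\|m-m_\phi\|^2+(\tau+33B^2\bar R^2)\,D(\rho_s,r_s)+\tau^2\sigma^{-4}. \tag{4.6}$$

*Proof.* By (4.3), $\langle q,f_\mu\rangle=\tau\langle r,f_\rho\rangle\le\tau D/2$. Writing $\gamma=\rho+(\gamma-\rho)$ and using Lemma 2,

$$|\langle q,m_\phi\rangle|=\Big|\int\phi H_q\,d\gamma\Big|\le B\tau\sigma^{-2}\sqrt D+4B\bar R\|q\|\sqrt D.$$

Insert both bounds into $\|q\|^2=\langle q,f_\mu\rangle-\langle q,m_\phi\rangle-\langle q,m-m_\phi\rangle$. Young's inequality and $\bar R\ge1$ give (4.6). □

We can now prove that $G\to0$. Lemma 1 gives $\int_0^\infty D\,ds\le G(0)$ and $\|r_s\|\le Ce^{2s}$. Since $D$ is integrable, there are times $s_j\to\infty$ with $s_jD(\rho_{s_j},r_{s_j})\to0$. Lemmas 3 and 4 imply $G(s_j)\to0$. Monotonicity gives $G(s)\to0$.

### 4.3 Finite training sets: a Polyak–Łojasiewicz inequality

From now on Assumption 2 holds. By (4.5), the form $\langle r,K_0r\rangle=\int H_r^2\,d\gamma$ is positive definite.

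**Lemma 5** (Decay of the free energy). *For almost all large $s$, we have $2G\le(1+CG)D$. Consequently,*

$$G(s)\le Ce^{-2s},\qquad \|r_s\|\le Ce^{s},\qquad \sup_sM_4(\rho_s)<\infty. \tag{4.7}$$

*Proof.* By compactness, $\int\min\{H_r^2,1\}\,d\gamma$ has a positive lower bound on $\{\|r\|=1\}$. Since $\rho_s\to\gamma$ in $L^1$, for large $s$ we get

$$\|r_s\|\le C\|H_{r_s}\|_{\rho_s}. \tag{4.8}$$

Let $\bar a(v)=\mathbb E_\rho[a\mid v]$. Apply the Gaussian log-Sobolev inequality to the conditional law of $a$ and to the marginal law of $v$. The relative score of this marginal is $\mathbb E_\rho[S_v\mid v]=\mathbb E_\rho[\xi_v\mid v]-\bar a\nabla H_r$. Therefore

$$2\,\mathrm{KL}(\rho\|\gamma)\le\|S_a\|_\rho^2+\big(\|\xi_v\|_\rho+\bar R\|r\|\,\|\bar a\|_\rho\big)^2.$$

A law on $\mathbb R$ with mean $\bar a$ has entropy at least $\bar a^2/2$ relative to the standard Gaussian, so $\|\bar a\|_\rho^2\le2G$. By (4.8) and Cauchy–Schwarz,

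$$2\,\mathrm{KL}(\rho\|\gamma)\le\|S_a\|_\rho^2+(1+CG)\big(\|\xi_v\|_\rho^2+\tfrac12\|H_r\|_\rho^2\big).$$

For large $s$, we also have $2\mathcal R/\tau=\tau\sigma^{-4}\|r\|^2\le\frac12\|H_r\|_\rho^2$. Adding these bounds proves the inequality.

It follows that $(\log G+CG)'\le-2$ while $G>0$. This gives the first two bounds in (4.7). Finally, (4.8) implies $\int_0^\infty\|r_s\|^2ds<\infty$, and Itô's formula gives

$$M_4'\le(-2+2\bar R^2\|r_s\|^2)M_4+4(p+2)M_4^{1/2}.$$

Hence $M_4$ is bounded. □

Since $e^{2s}\asymp1+t$, Theorem 1 is proved.

### 4.4 A Volterra equation for the residual

Let $Q_s$ be the Ornstein–Uhlenbeck semigroup. For measurable $\phi$ with $|\phi|\le\langle z\rangle^2$, Mehler's formula gives

$$|\nabla Q_s\phi|\le C\langle z\rangle^2(e^{2s}-1)^{-1/2}. \tag{4.9}$$

Apply Itô's formula to $Q_{s'-u}\phi(Z_u)$ and let $s'\downarrow s$. This gives

$$\int\phi\,d\rho_s=\int Q_s\phi\,d\rho_0-\int_0^s\!\!\int\nabla Q_{s-u}\phi\cdot\nabla\Psi_{r_u}\,d\rho_u\,du. \tag{4.10}$$

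Take $\phi=\Phi_x$ and write $\rho_u=\gamma+\nu_u$. With $*$ denoting convolution in time,

$$f_{\rho_s}+(\Gamma*r)_s=F_s,\qquad \Gamma_s=\sum_{k\ge1}ke^{-ks}K^{(k)}, \tag{4.11}$$

where

$$F_s(x)=\int Q_s\Phi_x\,d\rho_0-N_s(x),\qquad N_s(x)=\int_0^s\!\!\int\nabla Q_{s-u}\Phi_x\cdot\nabla\Psi_{r_u}\,d\nu_u\,du.$$

On the training set, the definition of $r$ reads

$$f_{\rho_s}=\sigma_0^{-2}e^{-2s}m+\varepsilon_sr_s,\qquad \varepsilon_s=\tau\sigma_0^{-4}e^{-4s}. \tag{4.12}$$

**Definition 1** (Asymptotic classes). The class $\mathcal O_b$ consists of the locally bounded measurable functions that are $O(e^{-b's})$ for every $b'<b$. An *exponential polynomial* is a finite linear combination of terms $s^je^{-\omega s}$ with real $\omega\ge0$. The class $\mathcal A_b$ consists of sums of an exponential polynomial and an element of $\mathcal O_b$.

The class $\mathcal A_b$ is preserved by convolution with an exponential polynomial, or with a function integrable against $e^{bs}$. To see this, write $\int_0^s=\int_0^\infty-\int_s^\infty$ for each exponent below $b$.

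We use the transform $\hat g(\omega)=\int_0^\infty e^{\omega s}g_s\,ds$, so that $\hat\Gamma(\omega)=K_\omega$. For $g\in\mathcal A_b$, it continues meromorphically to $\operatorname{Re}\omega<b$, and its principal parts determine $g$ modulo $\mathcal O_b$.

**Lemma 6** (Poles). *The matrix $K_\omega$ is invertible for $\omega\in\mathbb C\setminus[1,\infty)$. If $\chi<0$, the meromorphic function $K_\omega^{-1}$ has no pole in $\operatorname{Re}\omega\le2$. If $\chi>0$, its only pole there is a simple pole at $\omega_\star$, with residue proportional to $\alpha_\star\otimes\alpha_\star$. In both cases, its value at $1$ annihilates the function $|\bar x|$. Its value at $2$ annihilates affine functions and maps $m$ to $\beta$.*

**Lemma 7** (The forcing). *Fix $0<\eta<1/4$ and $0<b_0\le1$. Let $r\in\mathcal O_b$, and let $\nu_u$ be possibly complex measures such that, for every $x$,*

$$\int\langle z\rangle^2d|\nu_u|\le Ce^{-b_0u},\qquad\int\langle z\rangle^4d|\nu_u|\le C,\qquad\int|v^\top\bar x|^{-1/4}d|\nu_u|\le C_xe^u. \tag{4.13}$$

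*Put $b_1=\min\{b+b_0-2\eta,\,2+\eta\}$. Then*

$$N_s(x)=|\bar x|\,(e^{-\cdot}*n_1)_s+\bar x^\top(e^{-2\cdot}*n_2)_s+N_s^+(x), \tag{4.14}$$

*where $n_1,n_2$ do not depend on $x$, $N^+(x)$ is locally Lipschitz, and $n_1,n_2,N^+(x),\partial_sN^+(x)\in\mathcal O_{b_1}$. These bounds are uniform when the hypotheses are. Moreover,*

$$F_s(x)=c_1e^{-s}|\bar x|+e^{-2s}c_2^\top\bar x+E_s(x), \tag{4.15}$$

*where $E(x)\in\mathcal O_{b_1}$ is locally Lipschitz on $(0,\infty)$ and $\mathbf 1_{\{s\ge1\}}\partial_sE(x)\in\mathcal O_{b_1}$.*

**Lemma 8** (The linear equation). *Let $b<3$. Suppose $r$ is continuous, $g=\varepsilon r+\Gamma*r$ is locally Lipschitz on $(0,\infty)$, and $\mathbf 1_{\{s\ge1\}}g'\in\mathcal A_b$. Then $r\in\mathcal A_b$.*

*Proof of Theorem 2.* We first verify (4.13) with $b_0=1$. The first two bounds follow from (4.7) and (B.1). For the third, let $\phi=\min\{|v^\top\bar x|^{-1/2},L\}$. Mehler's formula gives $Q_1\phi\le C_x$ and $|\nabla Q_u\phi|\le C_xu^{-3/4}$ for $u\le1$, uniformly in $L$. Applying (4.10) on $[s-1,s]$ yields

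$$\int|v^\top\bar x|^{-1/2}d\rho_s\le C_x\Big(1+\sup_{s-1\le u\le s}\|r_u\|\Big),\qquad s\ge1. \tag{4.16}$$

After restarting the trajectory at $s=1$, with $\sigma_0$ replaced by $e\sigma_0$, all of (4.13) holds.

Let $\omega_0=\omega_\star$ if $\chi>0$, and $\omega_0=2$ otherwise. Choose $\eta<1/4$ so small that $3\eta<\omega_0-1$ and $K_\omega^{-1}$ has no pole in $(2,2+\eta]$.

Suppose that $r\in\mathcal O_b$ for some $b\ge-1$. This holds for $b=-1$ by (4.7). Lemmas 7 and 8 give $r\in\mathcal A_{b_1}$. Transforming (4.11) and (4.12), we obtain on the training set

$$\hat r(\omega)=K_\omega^{-1}\left[\frac{c_1|\bar x|}{1-\omega}+\frac{c_2^\top\bar x-\sigma_0^{-2}m}{2-\omega}+\hat E(\omega)-\widehat{\varepsilon r}(\omega)\right]. \tag{4.17}$$

The last two terms are holomorphic in $\operatorname{Re}\omega<b_1$, since $\varepsilon r\in\mathcal O_3$. By Lemma 6, the only possible poles of $\hat r$ there are simple poles at $\omega_0$ and $2$. Thus $r\in\mathcal O_{\min\{b_1,\omega_0\}}$.

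After finitely many repetitions, we reach $b=\omega_0$ and $b_1=2+\eta$. Reading off the residues gives

$$r_s+A_0e^{-\omega_\star s}\alpha_\star+\sigma_0^{-2}e^{-2s}\beta\ \in\ \mathcal O_{2+\eta} \tag{4.18}$$

for some $A_0\in\mathbb R$. The term containing $A_0$ is absent if $\chi<0$.

Now let $x$ be arbitrary. By (4.11), $f_{\rho_s}(x)$ belongs to $\mathcal A_{2+\eta}$, and its transform is $(\hat F-K_\omega\hat r)(x)$. There are three possible poles.

- The pole at $1$ contributes $c_3|\bar x|e^{-s}$, with $c_3$ independent of $x$.
- The pole at $\omega_\star$ contributes $A_0\varphi(x)e^{-\omega_\star s}$.
- The pole at $2$ is simple, because $K^{(2)}\beta\equiv0$. It contributes $\sigma_0^{-2}e^{-2s}(K_\star\beta+\tilde\ell)(x)$ for some affine function $\tilde\ell$.

Comparison with (4.12) on the training set forces $c_3=0$ and $\tilde\ell=\ell$. It remains to use $f_{\mu_t}=\sigma^2f_{\rho_s}$, $q_t=\tau\sigma^{-2}r_s$, and $\sigma^2=2\tau t+O(1)$. This gives (3.7) and (3.8) with $\delta=\eta/4$, where $A$ is a fixed positive multiple of $A_0$. □

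## 5 Concluding remarks

Infinitely wide ReLU networks do not need weight decay for Langevin training to reach the Bayes risk. On finite training sets, however, removing it changes what is learned. The predictor either converges to the interpolant of the kernel (3.4) or diverges off the training set at an explicit power-law rate.

The results concern infinite width and continuous time. For general data distributions we have no polynomial rate: averaging (4.6) gives only $\min_{t'\le t}\mathcal R(\mu_{t'})=O(1/\log t)$ for targets $m=m_\phi$. We have not treated the borderline case $\chi=0$, and we prove $A\ne0$ for almost all labels only under centered Gaussian initialization.

## A Related work

**Mean-field training of ReLU networks.** The closest convergence theorem is that of Anonymous (2026). It requires $\lambda>0$, bounded inputs, and an activation-regularity condition that excludes empirical distributions. We use the same model, and Appendix B adapts its construction of trajectories. Shevchenko et al. (2022) and Liang et al. (2026) study the implicit bias of noisy training through minimizers of a regularized free energy. Without noise, Chizat & Bach (2018) and Wojtowytsch (2020) obtain global optimality under a convergence hypothesis, and Chizat et al. (2026) prove local rates.

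**Langevin dynamics without regularization.** Portilheiro et al. (2026) observe that diffusive rescaling produces an effective weight decay $1/(2t)$, which is the one appearing in (3.1). For finite diagonal networks, they prove that the dynamics follow the corresponding Gibbs distributions, and they leave general homogeneous networks open. For finite ReLU networks, they prove that the Gibbs distributions collapse to zero output as $\lambda\downarrow0$. Theorem 1 shows that the infinite-width dynamics do not collapse. Remark 1 shows that their predictor does not follow the regularized equilibria.

**Kernel descriptions.** Avidan et al. (2023) use a path-integral calculation to derive a linear Volterra equation for Langevin training in the lazy scaling with weight decay. Their equation connects the NTK and NNGP predictors, and their stationary memory kernel is the analogue of $\Gamma$. They also note that, at large time lags, the ReLU kernel retains only the norms of the inputs. Here the equation is nonlinear, and its approach to the linear regime must be proved. The growth of the weights then moves the relevant value of $\omega$ from $0$ to $2$, past the pole created by this rank-one term.

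**Self-similar variables.** Entropy relative to a spreading Gaussian, followed by a spectral analysis of the rescaled equation, is a classical approach to diffusive asymptotics (Biler & Dolbeault, 2000; Gallay & Wayne, 2005). In (2.4), the coupling grows without bound after rescaling. Lemmas 1 and 2 are what allow the approach to work here.

## B Proof of Proposition 1 and the chain rules

For probability measures $\mu,\nu$ and $\phi\ge0$, Cauchy–Schwarz and the bound $\int(\sqrt\mu-\sqrt\nu)^2\le\mathrm{KL}(\mu\|\nu)$ give

$$\Big(\int\phi\,d|\mu-\nu|\Big)^2\le2\,\mathrm{KL}(\mu\|\nu)\int\phi^2\,d(\mu+\nu). \tag{B.1}$$

**Existence and uniqueness.** Fix $t_1,B>0$. Let $g\in C([0,t_1];\mathcal H)$ satisfy $\sup_t\|g_t\|\le B$. The drift $-\nabla\Psi_{g_t}$ is Borel with linear growth, so the corresponding diffusion has a weak solution that is unique in law (Karatzas & Shreve, 1991, Section 5.3). Its marginals $\mu_t^g$ are continuous in $W_2$. By Gronwall's inequality, their fourth moments are bounded uniformly in $g$.

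The Girsanov entropy bound (Lacker, 2023, Lemma 4.4) reads

$$\mathrm{KL}(\mu_t^g\|\mu_t^{\tilde g})\le\frac1{4\tau}\int_0^t\!\!\int|\nabla\Psi_{g_u-\tilde g_u}|^2\,d\mu_u^g\,du.$$

With (B.1), this gives

$$\|f_{\mu_t^g}-f_{\mu_t^{\tilde g}}\|^2\le C_{t_1,B}\int_0^t\|g_u-\tilde g_u\|^2\,du. \tag{B.2}$$

Map $g$ to the projection of $f_{\mu_t^g}-m$ onto the ball of radius $B$. By (B.2), an iterate of this map is a contraction. At its fixed point, $g_t=\kappa_t(f_{\mu_t}-m)$ with $0<\kappa_t\le1$, and

$$\frac d{dt}M_2(\mu_t)=2\tau p-4\kappa_t\langle f_{\mu_t}-m,f_{\mu_t}\rangle\le2\tau p+\|m\|^2.$$

Since $\|f_\mu\|\le\bar RM_2(\mu)/2$, the projection is inactive when $B$ is large. This proves existence on $[0,t_1]$. Uniqueness follows from (B.2) and Gronwall's inequality, and $t_1$ is arbitrary. □

**Chain rules.** We use two standard results. First, a probability solution of $\partial_s\rho=\Delta\rho-\nabla\cdot(\mathbf b\rho)$ with $\mathbf b\in L^2(\rho_s\,ds)$, bounded second moments, and finite initial entropy has Fisher information that is locally integrable in time (Bogachev et al., 2015, Theorem 7.4.1). Applied to (4.1), this shows that $\partial_s\rho=\nabla\cdot(\rho\xi)$ with $S,\xi\in L^2(\rho_s\,ds)$ on bounded time intervals.

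Second, along such a curve, $\mathrm{KL}(\rho_s\|\gamma)$ is absolutely continuous with derivative $-\int S\cdot\xi\,d\rho_s$ (Ambrosio et al., 2008, Sections 10.1.2 and 10.4).

Finally, $\Phi_x$ is locally Lipschitz, $|\nabla\Phi_x|\le|\bar x||z|$, and $\rho_s$ has a density. Mollification and a cutoff therefore allow us to use $\Phi_x$ as a test function. We obtain

$$\partial_sf_{\rho_s}(x)=-\int\nabla\Phi_x\cdot\xi\,d\rho_s.$$

The right side has $\mathcal H$-norm at most $\bar RM_2(\rho_s)^{1/2}\|\xi\|_{\rho_s}$. Hence $s\mapsto f_{\rho_s}$ is locally absolutely continuous in $\mathcal H$, which gives the chain rule for the risk.

## C Proofs of Proposition 2 and Lemma 6

Each $K^{(k)}$ is positive semidefinite, and their sum $K_0$ is positive definite. Thus every convergent combination with positive coefficients is positive definite. This applies to:

- $K_\omega$ for real $\omega<1$;
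- $\partial_\omega K_\omega$ for $1<\omega<2$;
- $\operatorname{Im}K_\omega/\operatorname{Im}\omega=\sum_k k|k-\omega|^{-2}K^{(k)}$ for nonreal $\omega$.

In particular, $K_\omega$ is invertible outside $[1,\infty)$.

We use the following consequence of block inversion. Let $M$ be positive semidefinite and let $B(\epsilon)$ be holomorphic near zero. Suppose that the compression of $B(0)$ to $\ker M$ is invertible. Then $(M/\epsilon+B(\epsilon))^{-1}$ is holomorphic at zero. Its value there is the inverse of the compression, extended by zero on $(\ker M)^\perp$. If $B(\epsilon)$ is real symmetric for real $\epsilon$ and the compression is positive definite, then $M/\epsilon+B(\epsilon)$ is positive definite for small $\epsilon>0$.

**The points $1$ and $2$.** On the hyperplane $\ker K^{(1)}$, the form $\sum_{k\ge2}\frac k{k-\omega}K^{(k)}$ dominates $K_0$ for $1\le\omega<2$. Block inversion gives the claim at $\omega=1$.

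We have $\ker K^{(2)}=\mathcal H_0$, and $\mathcal H_0^\perp$ consists of the affine functions. On $\mathcal H_0\cap\ker K^{(1)}$, the form $K_\star$ dominates $K_0$. The compression of $K_\star$ to $\mathcal H_0$ therefore has at most one nonpositive eigenvalue, so it is invertible when $\chi\ne0$. This proves Proposition 2(1) and the claim at $\omega=2$.

**The interval $(1,2)$.** Here $K_\omega$ is positive definite on $\ker K^{(1)}$, so it has at least $n-1$ positive eigenvalues. Its smallest eigenvalue is strictly increasing and tends to $-\infty$ as $\omega\downarrow1$.

If $\chi<0$, this eigenvalue stays negative, since $\langle\alpha,K_\omega\alpha\rangle\le\langle\alpha,K_\star\alpha\rangle$ on $\mathcal H_0$. If $\chi>0$, it is positive for $\omega$ just below $2$. It then has exactly one zero $\omega_\star$, at which it is a simple eigenvalue. The residue of $K_\omega^{-1}$ there is $\alpha_\star\otimes\alpha_\star/\langle\alpha_\star,\partial_\omega K_{\omega_\star}\alpha_\star\rangle$. This proves Lemma 6.

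**The function $\varphi$.** By (3.2), $K_{\omega_\star}(x,x')=|\bar x||\bar x'|\kappa(c)$ for a power series $\kappa$. Its coefficient of $c^{2j}$ is positive and of order $j^{-5/2}$ for $j\ge1$. Hence $\kappa$ is analytic on $(-1,1)$, and $\kappa''(c)\to\infty$ as $c\uparrow1$. Distinct lifted inputs are never parallel, so $\varphi$ is analytic off the training set.

Suppose $\varphi\equiv0$, and choose $i$ with $\alpha_\star(x_i)\ne0$. Then $K_{\omega_\star}(\cdot,x_i)$ is analytic near $x_i$. Restricting to a line through $x_i$ shows that $u\mapsto\kappa(\cos u)$ is analytic at zero. Being even, it is an analytic function of $\cos u$, which contradicts $\kappa''\to\infty$. For $d\ge2$, the complement of the training set is connected, so the zeros of $\varphi$ form a null set.

**Examples.** If the inputs have equal norms, then $\mathcal H_0\subset\ker K^{(1)}$, so $\chi>0$. For the second example, let $\alpha/n$ equal $(2d)^{-1}(1+L^2)^{-1/2}$ at each $\pm Le_i$, and $-(1+L^2)^{-1/2}$ at the origin. Then $\alpha\in\mathcal H_0$. The bracket in (3.4) equals $-1$ at $c=0$ and $\pi\log2-\pi/2<1$ at $c=\pm1$. Therefore

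$$\lim_{L\to\infty}\langle\alpha,K_\star\alpha\rangle=\frac{\pi\log2-\pi/2-(d-1)}{2\pi d}<0.\qquad\square$$

## D Proofs of the Volterra estimates

### D.1 Proof of Lemma 7

By homogeneity in $\bar x$, we may compute with $|\bar x|=1$. Put

$$y=v^\top\bar x,\qquad \vartheta=\sqrt{1-e^{-2s}},\qquad \zeta=e^{-s}y/\vartheta,\qquad \psi(\zeta)=\tfrac12\mathbb E|\zeta+U|,$$

where $U\sim\mathcal N(0,1)$. Then $\psi''$ is the standard Gaussian density, and $\psi-\zeta\psi'=\psi''$. Mehler's formula gives

$$Q_s\Phi_x=e^{-s}\frac{a|\bar x|}{\sqrt{2\pi}}+e^{-2s}\frac{a\,v^\top\bar x}2+R_s,\qquad R_s=e^{-s}a\,[\vartheta\psi(\zeta)-\psi(0)]. \tag{D.1}$$

The first two terms have gradients of linear growth. They produce the first two terms of (4.14), with $|n_1|+|n_2|\le C\|r_u\|e^{-b_0u}$.

For the remainder, direct differentiation gives

$$\nabla R_s=\big(e^{-s}[\vartheta\psi(\zeta)-\psi(0)],\ e^{-2s}a\psi'(\zeta)\bar x\big),$$

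$$\partial_s[\vartheta\psi(\zeta)]=\frac{e^{-2s}}\vartheta\psi''(\zeta)-e^{-s}y\,\psi'(\zeta),\qquad \partial_s[\psi'(\zeta)]=-\frac{\zeta\psi''(\zeta)}{\vartheta^2}.$$

For $s\ge1$, use $|\psi(\zeta)-\psi(0)|\le C|\zeta|^{1+\eta}$ and $|\psi'(\zeta)|+|\zeta\psi''(\zeta)|\le C|\zeta|^\eta$. For $s\le1$, use the boundedness of $\psi'$ and $\psi''$, together with $|\zeta\psi''(\zeta)|\le C|\zeta|^{-\eta/16}$. These estimates yield

$$|\nabla R_s|+|\partial_s\nabla R_s|\le CJ(s)\,\langle z\rangle^{1+\eta}(1+|y|^{-1/4})^{\eta/4},\qquad J(s)=(1+s^{\eta/32-1})e^{-(2+\eta)s}. \tag{D.2}$$

Apply Hölder's inequality with weights $1-\eta$, $3\eta/4$, and $\eta/4$ to the three bounds in (4.13). We get

$$\int\langle z\rangle^{2+\eta}(1+|y|^{-1/4})^{\eta/4}\,d|\nu_u|\le Ce^{-(b_0-2\eta)u}.$$

The function $J$ is integrable at zero, and $|\nabla R_s|\le C\langle z\rangle$ for $s\le1$. Fubini's theorem therefore shows that the contribution $N^+$ of $R$ is absolutely continuous, with

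$$|N_s^+|+|\partial_sN_s^+|\le C\|r_s\|e^{-b_0s}+C\int_0^sJ(s-u)\,\|r_u\|\,e^{-(b_0-2\eta)u}\,du.$$

This proves (4.14) and its bounds.

Since $R_s=a\,\partial_aR_s$, the same formulas give $|R_s|\le Ce^{-(2+\eta)s}\langle z\rangle^{2+\eta}$. They give the same bound for $\partial_sR_s$, with an extra factor $1+s^{-1/2}$. Integrating (D.1) against $\rho_0$ thus contributes terms of the form (4.15). Finally, for $k=1,2$, the function $e^{-k\cdot}*n_k$ is a constant multiple of $e^{-ks}$ plus a remainder that lies in $\mathcal O_{b_1}$ together with its derivative. This proves (4.15). □

### D.2 Proof of Lemma 8

We may assume that $g$ is locally Lipschitz up to $s=0$. Otherwise, multiply $r$ by a smooth cutoff that vanishes on $[0,1]$ and equals one on $[2,\infty)$. The new $g$ is locally Lipschitz, and for large $s$ its derivative changes by an element of $\mathcal A_b$.

Let $T=\Gamma_0$, which is positive definite. The function $w=\varepsilon r=g-\Gamma*r$ is locally Lipschitz. Put $\tilde r=r+T^{-1}w'$. Differentiating the equation gives

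$$w'+\varepsilon^{-1}Tw=T\tilde r,\qquad T\tilde r=g'-\Gamma'*r. \tag{D.3}$$

**Step 1. An exponential bound.** If $w'+\varepsilon^{-1}Tw=\phi$, then for every real $c$,

$$\varepsilon_s^{-1}\|w_s\|\le C_c\,e^{-cs}\Big(\|w_0\|+\sup_{u\le s}e^{cu}\|\phi_u\|\Big). \tag{D.4}$$

This follows from variation of constants and the bound $\int_0^s\exp(-\kappa\int_u^s\varepsilon^{-1})\,e^{-cu}du\le C\varepsilon_se^{-cs}$, which holds for every $\kappa>0$ by l'Hôpital's rule.

Take $c=0$ and use (D.3). For large $B$, with $C$ independent of $B$,

$$e^{-Bs}\|r_s\|\le C+C\Big(\int_0^\infty e^{-Bu}\|\Gamma_u'\|\,du\Big)\sup_{u\le s}e^{-Bu}\|r_u\|.$$

Since $\Gamma'$ is integrable, the last term can be absorbed when $B$ is large. Hence $r,\tilde r\in\mathcal O_{-B}$.

**Step 2. The singular perturbation.** Suppose $\tilde r\in\mathcal A_c$ with $c<3$, and let $\Pi$ be its exponential polynomial part. Applying (D.4) to $w-\varepsilon\Pi$ gives $r-\Pi\in\mathcal O_c$. Therefore

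$$r\in\mathcal A_c,\qquad w'=T(\tilde r-r)\in\mathcal O_c,\qquad w\in\mathcal O_{\bar c},\qquad \bar c:=\min\{c+4,3\}.$$

Let $c'<c$ and $c''<\bar c$. For $k\ge3$, estimate $e^{-k\cdot}*w'$ once directly and once after integration by parts. Uniformly in $k$,

$$\|(e^{-k\cdot}*w')_s\|\le C\min\{k^{-1}e^{-c's},e^{-c''s}\}\le Ck^{-2/3}e^{-(2c'+c'')s/3}.$$

For $k=1,2$, integration by parts gives $e^{-k\cdot}*w'\in\mathcal A_{\bar c}$. Since $\sum_kk^{2-2/3}\|K^{(k)}\|<\infty$, we conclude that

$$T\tilde r+\Gamma'*\tilde r=g'+\Gamma'*T^{-1}w'\in\mathcal A_{c_+},\qquad c_+=\min\Big\{b,\frac{2c+\bar c}3\Big\}. \tag{D.5}$$

**Step 3. Inversion.** We use the structure theorem for Volterra resolvents (Gripenberg et al., 1990, Section 7.2). Let $L$ be a matrix kernel integrable against $e^{c's}$, and suppose that $\det(I+\hat L)$ has no zero on $\operatorname{Re}\omega=c'$. Then the resolvent of $L$ is the sum of a kernel integrable against $e^{c's}$ and finitely many terms $s^je^{-\omega s}$ with matrix coefficients. The exponents $\omega$ are the zeros of the determinant in $\operatorname{Re}\omega<c'$.

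The operator on the left of (D.5) has symbol $-\omega K_\omega$. Multiply it by $(1-\omega)(2-\omega)/(3-\omega)^2$, which is the transform of a Dirac mass plus an exponential polynomial. This removes the poles at $1$ and $2$. The new symbol is $T(I+\hat L)$, where $L$ is integrable against $e^{c's}$ for every $c'<3$. By Lemma 6, the zeros of its determinant are real, nonnegative, and isolated.

Choose $c'\in(b,3)$ that is not a zero. The structure theorem gives $\tilde r\in\mathcal A_{c_+}$. Starting from $c=-B$, the iteration $c\mapsto c_+$ reaches $b$ in finitely many steps. Step 2 then gives $r\in\mathcal A_b$. □

## E Proof of Theorem 3

Here $\rho_0=\gamma$, so $F=-N$. Also, (4.16) holds for all $s\ge0$, with the supremum restricted to $u\ge0$, so no restart is needed.

Fix $b\in(\omega_\star/2,1)$ and $\eta<1/4$ with $2b-2\eta>\omega_\star$. We use two Banach spaces of functions with values in the complexification of $\mathcal H$:

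- $\mathcal X_b$ consists of continuous functions with finite norm $\sup_se^{bs}\|r_s\|$;
- $\mathcal Y$ consists of Lipschitz functions with finite norm $\operatorname{ess\,sup}_se^s(\|g_s\|+\|g_s'\|)$.

Fix real labels $m^0$, and let $Z$ and $r^0$ be the corresponding rescaled process and residual. By (4.18), $r^0\in\mathcal X_b$.

### E.1 The nonlinearity is holomorphic

Let $Z^{\mathrm{OU}}$ be the stationary Ornstein–Uhlenbeck process with the same initial point and noise as $Z$. Gronwall's inequality gives

$$|Z_s|\le|Z_s^{\mathrm{OU}}|+C\int_0^s\|r_u^0\|\,|Z_u^{\mathrm{OU}}|\,du.$$

Hence $\sup_s\mathbb Ee^{c|Z_s|^2}<\infty$ for some $c>0$. By Jensen's inequality, $\int_0^\infty e^{-2bu}|Z_u|^2du$ has a finite exponential moment.

For $\Delta\in\mathcal X_b$, define, using the bilinear dot product,

$$\mathcal E_s(\Delta)=\exp\Big(-\frac1{\sqrt2}\int_0^s\nabla\Psi_{\Delta_u}(Z_u)\cdot dW_u-\frac14\int_0^s(\nabla\Psi_{\Delta_u}\cdot\nabla\Psi_{\Delta_u})(Z_u)\,du\Big).$$

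Cauchy–Schwarz and the supermartingale property of real stochastic exponentials give

$$\mathbb E|\mathcal E_s(\Delta)|^4\le\Big(\mathbb E\exp\Big(C\int_0^\infty|\nabla\Psi_{\Delta_u}(Z_u)|^2du\Big)\Big)^{1/2}.$$

For $\Delta$ in a small ball, $\mathcal E_s(\Delta)$ is therefore holomorphic with values in $L^2$ and bounded uniformly in $s$.

For $r$ near $r^0$, define $\rho_s[r]$ by $\int\phi\,d\rho_s[r]=\mathbb E[\phi(Z_s)\mathcal E_s(r-r^0)]$. For real $r$, Girsanov's theorem identifies it with the law of (4.1) driven by $r$. Identity (4.10) extends to complex $r$ by analytic continuation.

By Cauchy–Schwarz and (4.16), the measures $|\rho_s[r]|$ have uniformly bounded integrals of $\langle z\rangle^4$ and $|v^\top\bar x|^{-1/4}$. Then (4.9) and (4.10) give

$$\int\langle z\rangle^2\,d|\rho_s[r]-\gamma|\le Ce^{-bs}.$$

Thus Lemma 7 applies uniformly near $r^0$, with $b_0=b$ and $b_1>\omega_\star>1$. This has two consequences.

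First, $r\mapsto N[r]$ is a bounded map into $\mathcal Y$. It is holomorphic, because its point values are holomorphic and the norm of $\mathcal Y$ is determined by point values and difference quotients.

Second, the continued transform

$$\hat N[r](\omega_\star)=\frac{|\bar x|\,\hat n_1(\omega_\star)}{1-\omega_\star}+\frac{\bar x^\top\hat n_2(\omega_\star)}{2-\omega_\star}+\hat N^+(\omega_\star) \tag{E.1}$$

is given by uniformly convergent integrals. It is therefore holomorphic in $r$.

### E.2 Analytic dependence on the labels

The Volterra operator $\mathcal Tr=\varepsilon r+\Gamma*r$ is invertible on continuous functions. If $g\in\mathcal Y$, Lemma 8 gives $r=\mathcal T^{-1}g\in\mathcal A_1$. The transform $\hat r=K_\omega^{-1}(\hat g-\widehat{\varepsilon r})$ has no pole in $\operatorname{Re}\omega<1$, so $r\in\mathcal O_1$.

By the closed graph theorem, $\mathcal T^{-1}:\mathcal Y\to\mathcal X_{b'}$ is bounded for every $b'<1$. The equation also shows that it maps bounded sets to locally equi-Lipschitz families. Taking $b'>b$, the Arzelà–Ascoli theorem shows that $\mathcal T^{-1}:\mathcal Y\to\mathcal X_b$ is compact.

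By (4.11) and (4.12), the self-consistency equation is

$$r+\mathcal T^{-1}\big(N[r]+\sigma_0^{-2}e^{-2s}m\big)=0. \tag{E.2}$$

Its derivative in $r$ at $r^0$ is the identity plus a compact operator. Let $\Delta$ lie in its kernel. Taking real and imaginary parts, we may assume that $\Delta$ is real. Then $\varepsilon_s\Delta_s$ equals the derivative of $f_{\rho_s[r]}$ in the direction $\Delta$. On any bounded time interval, (B.2) gives $\|\Delta_s\|^2\le C\int_0^s\|\Delta_u\|^2du$, with $C$ depending on the interval. Hence $\Delta=0$.

The derivative is thus invertible by the Fredholm alternative. The analytic implicit function theorem gives a solution $r(m)\in\mathcal X_b$ of (E.2) that is analytic near $m^0$. For real $m$, this solution is real, and it is the true rescaled residual by Proposition 1.

### E.3 The amplitude does not vanish identically

Pair the identity $K_\omega\hat r=-\hat f_\rho-\hat N$ with $\alpha_\star$, and let $\omega\to\omega_\star$. By (4.18),

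$$A_0\,\langle\alpha_\star,\partial_\omega K_{\omega_\star}\alpha_\star\rangle=-\sigma_0^{-2}\int_0^\infty e^{(\omega_\star-2)s}\langle\alpha_\star,\,m+\tau\sigma^{-2}r_s\rangle\,ds-\langle\alpha_\star,\hat N[r](\omega_\star)\rangle. \tag{E.3}$$

The factor multiplying $A_0$ is positive, and the right side is analytic in $m$. Since $m^0$ was arbitrary, $A_0$ is real-analytic on $\mathbb R^n$.

We differentiate (E.3) at $m=0$ in the direction $\alpha_\star$. At $m=0$, we have $r=0$ and $\rho_s=\gamma$. The expression (E.1) is bilinear in $r$ and $\rho[r]-\gamma$, so its derivative vanishes there.

Let $\dot f_s$ be the derivative of the training output $f_{\mu_t}=m+\tau\sigma^{-2}r_s$. Since $\mathcal G(0)=\|m\|^2/2$, the monotonicity formula gives $\|f_{\mu_t}-m\|\le\|m\|$. Hence $\|\dot f_s-\alpha_\star\|\le1$, and so $\langle\alpha_\star,\dot f_s\rangle\ge0$ for every $s$. Moreover, $\dot f_s\to\alpha_\star$, because the derivative of $r$ belongs to $\mathcal X_b$.

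The derivative of the integral in (E.3) is therefore strictly positive, and $A_0\not\equiv0$. The zeros of a nonzero real-analytic function on $\mathbb R^n$ form a closed null set. □
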